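# A sharp noise criterion for the Halpern subgradient extragradient method in 2-uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Halpern subgradient extragradient method for a solvable monotone $L$-Lipschitz variational inequality when the operator is evaluated with random errors and the steps $\lambda_n$ may tend to zero. Let the space be smooth and 2-uniformly convex with constant $c_1$. Let $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sup\lambda_n<c_1/L$, and suppose that $\inf\lambda_n>0$ or that $\alpha_n/\lambda_n$ has bounded variation. We prove that the iterates converge almost surely in norm to the generalized projection of the initial point onto the solution set, for every such problem and all centered errors of relative size at most $\sigma_n$, if and only if $\alpha_n/\lambda_n\to0$ and the scalar recursion $t_{n+1}=(1-\alpha_n)(t_n\pm\lambda_n\sigma_n)$ with independent fair signs tends to zero almost surely. For exact evaluations, this contains a theorem of Liu, without its uniform smoothness assumption. We also give sufficient conditions in smooth $q$-uniformly convex spaces. In $L^p$, $1<p<\infty$, we find the exact range of power-law parameters for centered errors with bounded conditional moments of order $r>1$.

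*Keywords:* Subgradient extragradient method, Halpern method, generalized projection, monotone mapping, stochastic approximation, strong law of large numbers.

*2020 MSC:* 47J25, 47H05, 62L20, 60F15.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E\neq\{0\}$, and write $\langle x,f\rangle$ for the value of $f\in E^*$ at $x\in E$. Given $A:E\to E^*$, we seek $z\in C$ with
$$\langle u-z,Az\rangle\ge0,\qquad\forall u\in C.\tag{1.1}$$
We write $VI(C,A)$ for the set of such points, $J$ for the normalized duality mapping, and $\Pi_C$ for the generalized projection.

Korpelevich's extragradient method [17] solves monotone Lipschitz problems with two projections onto $C$ per step. Censor, Gibali and Reich [6] replaced one of them by a projection onto a half-space. Kraikaew and Saejung [19] added Halpern's anchor [9] and obtained strong convergence in Hilbert spaces. Liu [20] carried their scheme over to Banach spaces:
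$$\begin{cases}
y_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
T_n=\{w\in E:\langle w-y_n,Jx_n-\lambda_nAx_n-Jy_n\rangle\le0\},\\
w_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda_nAy_n),\\
x_{n+1}=J^{-1}(\alpha_nJx_0+(1-\alpha_n)Jw_n).
\end{cases}\tag{1.2}$$

**Theorem 1.1** ([20, Theorem 3.5]). *Let $E$ be uniformly smooth and 2-uniformly convex with constant $c_1$. Let $A$ be monotone and $L$-Lipschitz, with $VI(C,A)\ne\emptyset$. If $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $0<\inf\lambda_n\le\sup\lambda_n<c_1/L$, then $x_n\to\Pi_{VI(C,A)}x_0$.*

Later work in Banach spaces has simplified the projections and treated more general inclusions; see, for example, [13, 22]. We keep the scheme (1.2) and ask three questions about it.

- (Q1) Exactly how much random error in the values of $A$ does it tolerate?
- (Q2) Can $\inf\lambda_n>0$ be removed? This is unavoidable if the errors do not decay.
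- (Q3) Are uniform smoothness and 2-uniform convexity needed?

The closest earlier results are the following.

*Vanishing steps.* The anchor acts as a Tikhonov term of weight $\varepsilon_n=\alpha_n/\lambda_n$. The theory of iterative regularization [2, 3] follows the path of regularized solutions. Already in Hilbert spaces, it customarily assumes $|\varepsilon_{n+1}-\varepsilon_n|=o(\alpha_n\varepsilon_n)$. For the continuous-time flow in a Hilbert space, Cominetti, Peypouquet and Sorin [7] showed that a vanishing, nonintegrable weight of bounded variation is enough.

*Errors.* Halpern-type proximal methods in Hilbert spaces tolerate deterministic errors that are summable or $o(\alpha_n)$; see [5]. For stochastic monotone problems in $\mathbb R^d$, Koshal, Nedić and Shanbhag [18] proved almost sure convergence of iterative regularization with square summable steps. Iusem, Jofré, Oliveira and Thompson [12] treated the extragradient method with steps bounded below and summable variances. Bounds on gaps and residuals are given in [15] and, recently, in [14, 16]. Such bounds do not by themselves give convergence of the iterates.

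*Exact noise conditions.* Necessary and sufficient conditions on the noise are known for Robbins–Monro procedures with a single attracting root [24]. Steps that are not square summable are also familiar in stochastic approximation [4]. We know of no exact noise criterion for an anchored method on merely monotone problems, even in $\mathbb R^d$.

The purpose of this paper is to provide one. Theorem 3.6 gives sufficient conditions for almost sure strong convergence in smooth $q$-uniformly convex spaces. It contains Theorem 1.1 and answers (Q2) and (Q3), with vanishing steps when $q>2$. Theorem 4.1 answers (Q1) in smooth 2-uniformly convex spaces when $\inf\lambda_n>0$ or $\{\varepsilon_n\}$ has bounded variation: for centered errors with prescribed bounds, the only restriction on the noise is a scalar strong law of large numbers. Example 3.9 shows that some regularity of the parameters is needed.

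The proof does not follow the regularization path. It uses approximate Lagrange multipliers for the projection onto the solution set, together with weighted averages of the energy inequality.

## 2. Preliminaries

Throughout, $E$ is smooth and $q$-uniformly convex for some $q\ge2$. The latter means that its modulus of convexity satisfies $\delta(t)\ge ct^q$ for some $c>0$. We put $q'=q/(q-1)$. The spaces $L^p$ and $\ell^p$, $1<p<\infty$, qualify with $q=\max\{p,2\}$.

The space $E$ is reflexive, and $J:E\to E^*$ is a bijection with $J(tx)=tJx$ for $t\in\mathbb R$. Alber's functional $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ satisfies
$$(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2,\tag{2.1}$$
$$\phi(x,y)=\phi(x,u)+\phi(u,y)+2\langle x-u,Ju-Jy\rangle.\tag{2.2}$$
The point $\Pi_Cx$ is the unique minimizer of $\phi(\cdot,x)$ on $C$.

**Lemma 2.1** ([1]). *A point $y\in C$ equals $\Pi_Cx$ if and only if $\langle u-y,Jx-Jy\rangle\le0$ for all $u\in C$. In that case $\phi(u,y)\le\phi(u,x)$, and hence $\|y\|\le\|x\|+2\|u\|$, for all $u\in C$.*

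**Lemma 2.2** (Minty's lemma; see [11]). *If $A$ is monotone and continuous on $C$, then*
$$VI(C,A)=\{y\in C:\langle y-u,Au\rangle\le0\ \ \forall u\in C\}.$$

The next estimate is standard. We include a proof of the form that we use.

**Lemma 2.3.** *There is $c_1>0$ such that, whenever $R>0$ and $\|x\|,\|y\|\le R$,*
$$\phi(x,y)\ge c_1R^{2-q}\|x-y\|^q,\qquad c_1\|x-y\|^{q-1}\le R^{q-2}\|Jx-Jy\|.$$

*Proof.* Put $m=(x+y)/2$ and $G=\|x\|^2+\|y\|^2-2\|m\|^2$. Then $\phi(x,y)=G+2\phi(m,y)\ge G$. By homogeneity and the symmetry of $G$, we may take $R=\|x\|=1$ and $\|y\|=1-s$. Put $d=\|x-y\|$. We have
$$G=s^2/2+2\big[(1-s/2)^2-\|m\|^2\big],$$
and the bracket is nonnegative.

If $s\ge d/4$, then $G\ge d^2/32$. Otherwise $s<1/2$, and $\hat y=y/(1-s)$ satisfies $\|x-\hat y\|\ge d/2$. From $m=(1-s)(x+\hat y)/2+sx/2$ we get $\|m\|\le1-s/2-\delta(d/2)/2$, so $G\ge\frac34\delta(d/2)$. This proves the first inequality. The second follows from $\phi(x,y)+\phi(y,x)=2\langle x-y,Jx-Jy\rangle$. □

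When $q=2$, we may take for $c_1$ any constant with $\phi(x,y)\ge c_1\|x-y\|^2$, as in [20].

From now on,
$$\alpha_n\in[0,1),\qquad\alpha_n\to0,\qquad\sum\alpha_n=\infty.$$
Excluding $\alpha_n=1$ loses nothing, since that value occurs finitely often and only restarts the iteration at $x_0$.

Define $\beta_0=1$ and $\beta_{n+1}=\beta_n/(1-\alpha_n)$. Then $\beta_n\uparrow\infty$ and $\beta_{n+1}/\beta_n\to1$. For a sequence $\{b_n\}$, put
$$M_N(b_n)=\frac1{\beta_N}\sum_{n<N}\beta_nb_n .$$
This is the term $t_N$ of the recursion $t_0=0$, $t_{n+1}=(1-\alpha_n)(t_n+b_n)$. We call $\{b_n\}$ **negligible** if $M_N(b_n)\to0$.

We also use the finite intervals $I_k=\{n:2^k\le\beta_n<2^{k+1}\}$, which are nonempty for large $k$.

**Lemma 2.4.** *The following statements hold.*

- (a) *$M_N(\alpha_n)\le1$, $M_N(\alpha_n)\to1$, and $\sup_k\sum_{n\in I_k}\alpha_n<\infty$.*
- (b) *If $b_n\ge0$, $\sup_NM_N(b_n)<\infty$ and $t_n\to0$, then $\{t_nb_n\}$ is negligible. In particular, every $o(\alpha_n)$ sequence is negligible.*
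- (c) *If $\sum b_n$ converges, then $\{b_n\}$ is negligible. Every negligible sequence tends to zero.*
- (d) *$\{b_n\}$ is negligible if and only if $2^{-k}\max_{m\in I_k}\big|\sum_{n\in I_k,\,n\le m}\beta_nb_n\big|\to0$. For $b_n\ge0$, this means that $\sum_{n\in I_k}b_n\to0$.*
- (e) *If $\{b_n\}$ is negligible and $\rho_n>0$ is nondecreasing, then $M_N(\rho_nb_n)=o(\rho_{N-1})$.*

*Proof.* Part (a) follows from $\beta_n\alpha_n=(1-\alpha_n)(\beta_{n+1}-\beta_n)$. For (b), note that finitely many terms do not affect the limit. Part (c) follows from Kronecker's lemma and the recursion.

Put $B_N=\sum_{n<N}\beta_nb_n$. A partial sum over $I_k$ is a difference of two terms $B_N$ with $\beta_N=O(2^k)$, which gives necessity in (d). Conversely, if $N-1\in I_k$, summing over $I_0,\dots,I_k$ gives $B_N=o(2^k)=o(\beta_N)$.

For (e), summation by parts gives
$$\Big|\sum_{n<N}\rho_n\beta_nb_n\Big|\le2\rho_{N-1}\max_{n\le N}|B_n|=o(\rho_{N-1}\beta_N).\qquad\square$$

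## 3. The Halpern subgradient extragradient algorithm with errors

In this section we assume the following conditions.

- (C1) $E$ is smooth and $q$-uniformly convex, and $C\subset E$ is nonempty, closed and convex.
- (C2) $A:E\to E^*$ is monotone on $C$, and $\|Ax-Ay\|\le L\|x-y\|$ for $x\in E$ and $y\in C$, where $L>0$.
- (C3) $VI(C,A)\ne\emptyset$.

Since $x_n$ may leave $C$, (C2) is also the form in which the Lipschitz hypothesis is used in [20, (3.6)].

**Algorithm 3.1.** *Given $x_0\in E$, steps $\lambda_n>0$ and errors $e_n,e_n'\in E^*$, compute*
$$\begin{cases}
g_n=Ax_n+e_n,\qquad y_n=\Pi_CJ^{-1}(Jx_n-\lambda_ng_n),\\
T_n=\{w\in E:\langle w-y_n,Jx_n-\lambda_ng_n-Jy_n\rangle\le0\},\\
g_n'=Ay_n+e_n',\qquad w_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda_ng_n'),\\
x_{n+1}=J^{-1}(\alpha_nJx_0+(1-\alpha_n)Jw_n).
\end{cases}$$

The errors are strongly measurable random vectors. We fix a filtration $\{\mathcal F_n\}$ such that $e_n$ is $\mathcal F_n$-measurable and $e_n'$ is $\mathcal F_{n+1}$-measurable. Put
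$$\varepsilon_n=\frac{\alpha_n}{\lambda_n},\qquad\xi_n=\frac{e_n}{1+\|x_n\|},\qquad\zeta_n=\frac{e_n'}{1+\|y_n\|},\qquad\nu_n=\|\xi_n\|+\|\zeta_n\|.$$
The conditions on the parameters and errors are as follows.

- (C4) If $q=2$, then $\sup\lambda_n<c_1/L$. If $q>2$, then $\{\lambda_n^{q/(q-2)}\}$ is negligible.
- (C5) $\varepsilon_n\to0$, and at least one of the following holds:
  - (a) $\{|\varepsilon_{n+1}-\varepsilon_n|\}$ is negligible;
  - (b) $q=2$, $\{\varepsilon_n^2\}$ is negligible, and there is $\Lambda$ with $\lambda_m\le\Lambda\lambda_n$ for all $m\ge n$.
- (C6) $\{(\lambda_n\nu_n)^{q'}\}$ is almost surely negligible. So is $\{\lambda_n\langle u_n,\zeta_n\rangle\}$, for each sequence of $\mathcal F_n$-measurable vectors $u_n$ with $\|u_n\|\le1$.

Condition (C6) is trivial for exact evaluations. It is verified for random errors in Section 4.

*Remark 3.2.* Lemma 2.1 gives $C\subset T_n$. Also, $x_n$ and $y_n$ are strongly $\mathcal F_n$-measurable. Indeed, $J^{-1}$ and $\Pi_CJ^{-1}$ are continuous, and the norm-to-weak continuous map $J$ preserves strong measurability by Pettis' theorem. Finally, $w_n$ is the first point in $T_n$ on the continuous curve
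$$t\mapsto J^{-1}\big(Jx_n-\lambda_ng_n'-t(Jx_n-\lambda_ng_n-Jy_n)\big),\qquad t\ge0.$$

We write
$$z=\Pi_{VI(C,A)}x_0,\qquad v=Jx_0-Jz,\qquad R_n=1+\max\{\|x_n\|,\|y_n\|,\|w_n\|\},$$
$$D_n=R_n^{2-q}\big(\|w_n-y_n\|^q+\|y_n-x_n\|^q\big).$$
Let $\tau_n=(\lambda_n\nu_n)^2$ if $q=2$, and $\tau_n=(\lambda_n\nu_n)^{q'}+\lambda_n^{q/(q-2)}$ if $q>2$.

The first lemma adapts the usual extragradient estimate; compare [20, Lemma 3.3] and [15].

**Lemma 3.3.** *Under (C1)–(C4), there are constants $\kappa,K>0$ such that, for all $u\in C$ and $n\ge0$,*
$$\begin{aligned}\beta_{n+1}\phi(u,x_{n+1})\le{}&\beta_n\big[\phi(u,x_n)-\kappa D_n-2\lambda_n\langle y_n-u,Au\rangle+\Delta_n(u)\big]\\&+(\beta_{n+1}-\beta_n)\big[\phi(u,x_0)-\phi(x_{n+1},x_0)\big],\end{aligned}\tag{3.1}$$
*where $\Delta_n(u)=2\lambda_n\langle u-y_n,e_n'\rangle+KR_n^2\tau_n$.*

*Proof.* Since $u\in T_n$, Lemma 2.1 and (2.2) give
$$\phi(u,w_n)\le\phi(u,x_n)-\phi(w_n,x_n)+2\lambda_n\langle u-w_n,g_n'\rangle .$$
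Since $w_n\in T_n$, (2.2) also gives
$$\phi(w_n,x_n)\ge\phi(w_n,y_n)+\phi(y_n,x_n)-2\lambda_n\langle w_n-y_n,g_n\rangle .$$
Hence $\phi(u,w_n)\le\phi(u,x_n)+2\lambda_n\langle u-y_n,g_n'\rangle+Q_n$, where
$$Q_n=2\lambda_n\langle w_n-y_n,g_n-g_n'\rangle-\phi(w_n,y_n)-\phi(y_n,x_n).$$

Put $s=\|w_n-y_n\|/R_n$ and $t=\|y_n-x_n\|/R_n$. Then $\|g_n-g_n'\|\le R_n(Lt+\nu_n)$, and Lemma 2.3 yields
$$Q_n\le R_n^2\big[\lambda_nL(s^2+t^2)+2\lambda_n\nu_ns-c_1(s^q+t^q)\big].$$
Take $\kappa=(c_1-L\sup\lambda_n)/2$ if $q=2$, and $\kappa=c_1/3$ if $q>2$. Young's inequality gives $2\lambda_n\nu_ns\le\kappa s^q+K'(\lambda_n\nu_n)^{q'}$ for a constant $K'$. For $q>2$ it also gives $\lambda_nLs^2\le\kappa s^q+K'\lambda_n^{q/(q-2)}$, and the same bound with $t$ in place of $s$. In both cases $Q_n\le-\kappa D_n+KR_n^2\tau_n$. By monotonicity,
$$\phi(u,w_n)\le\phi(u,x_n)-\kappa D_n-2\lambda_n\langle y_n-u,Au\rangle+\Delta_n(u).\tag{3.2}$$

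The difference $\phi(u,y)-\phi(x_{n+1},y)$ is an affine function of $Jy$. Therefore
$$\phi(u,x_{n+1})=\alpha_n\big[\phi(u,x_0)-\phi(x_{n+1},x_0)\big]+(1-\alpha_n)\big[\phi(u,w_n)-\phi(x_{n+1},w_n)\big].$$
Discard the last term, multiply by $\beta_{n+1}$, and apply (3.2). □

**Lemma 3.4.** *Assume (C1)–(C4) and (C6). Almost surely, $\sup_nR_n<\infty$ and $\sup_NM_N(D_n)<\infty$. For each $u\in C$, the sequence $\{\Delta_n(u)\}$ is almost surely negligible.*

*Proof.* The steps are bounded, and $\lambda_n\nu_n\to0$ almost surely by Lemma 2.4(c). Since $z\in C\subset T_n$, Lemma 2.1 gives
$$\|y_n\|\le2\|z\|+\|x_n\|+\lambda_n\|g_n\|,\qquad\|w_n\|\le2\|z\|+\|x_n\|+\lambda_n\|g_n'\|.$$
As $A$ has at most linear growth, $R_n=O(1+\|x_n\|)$ almost surely.

Put $X_N=1+\max_{n\le N}\|x_n\|$ and $\rho_n=(1+\max_{j\le n}\|y_j\|)^2$. The vectors $u_n=(1+\|y_n\|)(u-y_n)/\rho_n$ are $\mathcal F_n$-measurable and have norm at most $1+\|u\|$. Moreover,
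$$\lambda_n\langle u-y_n,e_n'\rangle=\rho_n\lambda_n\langle u_n,\zeta_n\rangle .$$
By (C6) and Lemma 2.4(e), the mean $M_N$ of this sequence is $o(X_N^2)$. So is $M_N(R_n^2\tau_n)$, because $\{\tau_n\}$ is nonnegative and negligible. Thus
$$M_N(\Delta_n(u))=o(X_N^2)\quad\text{almost surely}.\tag{3.3}$$

Now sum (3.1) with $u=z$, and use $\langle y_n-z,Az\rangle\ge0$. We obtain
$$\phi(z,x_N)+\kappa M_N(D_n)\le\phi(z,x_0)+M_N(\Delta_n(z)).\tag{3.4}$$
Hence $(\|x_N\|-\|z\|)^2\le\phi(z,x_0)+o(X_N^2)$. If $X_N\to\infty$, this fails along the indices with $X_N=1+\|x_N\|$. So $\{X_N\}$ is bounded, and the assertions follow from (3.3) and (3.4). □

By Lemma 2.2, $z$ minimizes $\phi(\cdot,x_0)$ on $C$ under infinitely many affine constraints. Exact multipliers need not exist, but approximate ones do.

**Lemma 3.5.** *Assume (C1)–(C3). For $R\ge\|z\|$ and $\eta>0$, there are $u_1,\dots,u_m\in C$ and $\mu_1,\dots,\mu_m\ge0$ such that*
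$$\langle y-z,v\rangle\le\eta+\sum_{i=1}^m\mu_i\langle y-u_i,Au_i\rangle\qquad\text{for all }y\in C\text{ with }\|y\|\le R.$$

*Proof.* The set $B=\{y\in C:\|y\|\le R\}$ is convex and weakly compact. By Lemmas 2.1 and 2.2, no $y\in B$ satisfies both $\langle y-z,v\rangle\ge\eta$ and $\langle y-u,Au\rangle\le0$ for all $u\in C$. By compactness, finitely many points $u_1,\dots,u_m$ already make this system inconsistent.

The image of $B$ under the affine map
$$y\mapsto\big(\eta-\langle y-z,v\rangle,\ \langle y-u_1,Au_1\rangle,\dots,\langle y-u_m,Au_m\rangle\big)$$
is therefore a compact convex set that misses the nonpositive orthant. Strict separation gives $\mu_0,\dots,\mu_m\ge0$ with
$$\mu_0\big(\eta-\langle y-z,v\rangle\big)+\sum_{i=1}^m\mu_i\langle y-u_i,Au_i\rangle>0,\qquad\forall y\in B.$$
At $y=z$ the sum is nonpositive, so $\mu_0>0$. Divide by $\mu_0$. □

**Theorem 3.6.** *Under (C1)–(C6), the sequence generated by Algorithm 3.1 converges in norm to $\Pi_{VI(C,A)}x_0$ almost surely.*

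*Proof.* For each positive integer $j\ge\|z\|$, fix points and multipliers as in Lemma 3.5, with $R=j$ and $\eta=1/j$. Only countably many points occur. So, outside one null set, Lemma 3.4 holds for all of them and for $z$. Fix a sample path outside this set. The constants below may depend on it.

Put $h_n=\langle y_n-z,v\rangle$. We first show that it suffices to prove
$$\limsup_{N\to\infty}M_N(\alpha_nh_n)\le0.\tag{3.5}$$
By (2.2), $\phi(z,x_0)-\phi(x_{n+1},x_0)\le2\langle x_{n+1}-z,v\rangle$. Summing (3.1) with $u=z$ gives
$$\phi(z,x_N)\le\frac{\phi(z,x_0)}{\beta_N}+M_N(\Delta_n(z))+2M_N\Big(\frac{\alpha_n}{1-\alpha_n}\langle x_{n+1}-z,v\rangle\Big).$$
Since $\|Jx_{n+1}-Jw_n\|=O(\alpha_n)$, Lemma 2.3 gives
$$\|x_{n+1}-w_n\|^{q-1}=O(\alpha_n).\tag{3.6}$$
Also, Hölder's inequality and Lemmas 2.4(a), 2.4(b) and 3.4 give
$$M_N(\alpha_n\|w_n-y_n\|)\le M_N(\alpha_n\|w_n-y_n\|^q)^{1/q}\to0.$$
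Hence $\phi(z,x_N)\le2M_N(\alpha_nh_n)+o(1)$. By Lemma 2.3, (3.5) implies $x_N\to z$.

To prove (3.5), take an integer $j\ge\max\{\|z\|,\sup_nR_n\}$. Put $\eta=1/j$, and let $u_i,\mu_i$ be the corresponding points and multipliers. Define
$$\Theta_N=\frac12\sum_i\mu_i\big[\phi(u_i,x_N)-\phi(u_i,x_0)-M_N(\Delta_n(u_i))\big].$$
This sequence is bounded, and $\Theta_0=0$. Apply (3.1) to each $u_i$, discarding $D_n$ and $\phi(x_{n+1},x_0)$. Together with Lemma 3.5, this gives
$$\beta_n\lambda_n(h_n-\eta)\le\beta_n\Theta_n-\beta_{n+1}\Theta_{n+1}.\tag{3.7}$$

**Case 1: (C5)(a) holds.** Multiply (3.7) by $\varepsilon_n$ and sum by parts:
$$M_N\big(\alpha_n(h_n-\eta)\big)\le\frac1{\beta_N}\sum_{n<N}(\varepsilon_{n+1}-\varepsilon_n)\beta_{n+1}\Theta_{n+1}-\varepsilon_N\Theta_N .$$
The right side tends to zero, because $\Theta_n$ and $\beta_{n+1}/\beta_n$ are bounded. Thus $\limsup M_N(\alpha_nh_n)\le\eta$.

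**Case 2: (C5)(b) holds.** Divide (3.7) by $\beta_n$. Since $\alpha_n=o(\lambda_n)$, there is $n_0$ such that
$$\lambda_n(h_n-2\eta)\le\Theta_n-\Theta_{n+1},\qquad n\ge n_0.$$
Choose $H>0$ with $\eta H>2\sup|\Theta_n|$. Every interval of indices beyond $n_0$ on which $\sum\lambda_i\ge H$ then contains an index $i$ with $h_i\le3\eta$.

We have $\sum\lambda_n=\infty$. For large $n$, let $m(n)$ be the largest $m\le n$ with $\sum_{i=m}^n\lambda_i\ge H$. Then $m(n)\to\infty$, and
$$\sum_{i=m(n)+1}^n\lambda_i<H,\qquad\text{so that}\qquad n-m(n)\le\Lambda H/\lambda_n .$$
Put $d_i=|h_{i+1}-h_i|$. For large $n$ we have $(h_n-3\eta)_+\le\sum_{i=m(n)}^{n-1}d_i$. The Cauchy–Schwarz inequality gives
$$\lambda_n^2(h_n-3\eta)_+^2\le\Lambda H\lambda_n\sum_{i=m(n)}^{n-1}d_i^2.\tag{3.8}$$

For fixed $i$, the sum of $\lambda_n$ over all $n$ with $m(n)\le i<n$ is at most $H$. Moreover, $\sum_{i=m(n)}^n\alpha_i\to0$ because $\varepsilon_i\to0$. Hence $\beta_n\le2\beta_{m(n)}$ for large $n$. Multiplying (3.8) by $\beta_n$ and exchanging the sums, we get
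$$M_N\big(\lambda_n^2(h_n-3\eta)_+^2\big)\le2\Lambda H^2M_N(d_n^2)+o(1).$$
Since $q=2$, (3.6) gives $d_n^2=O(D_n+D_{n+1}+\alpha_n)$. So the right side is bounded, by Lemma 3.4. Consequently,
$$M_N\big(\alpha_n(h_n-3\eta)_+\big)\le M_N(\varepsilon_n^2)^{1/2}\,M_N\big(\lambda_n^2(h_n-3\eta)_+^2\big)^{1/2}\to0 .$$
Thus $\limsup M_N(\alpha_nh_n)\le3\eta$.

In both cases, letting $j\to\infty$ proves (3.5). □

*Remark 3.7.* For exact evaluations, Theorem 3.6 extends Theorem 1.1 in three ways, with no change to the scheme.

1. If $q=2$ and $0<\inf\lambda_n\le\sup\lambda_n<c_1/L$, then (C5)(b) holds. So Theorem 1.1 remains true with smoothness in place of uniform smoothness.
2. The steps may vanish. Given (C4) and $\varepsilon_n\to0$, it suffices that $\{\varepsilon_n\}$ have bounded variation, or that $|\varepsilon_{n+1}-\varepsilon_n|=o(\alpha_n)$. The latter condition is weaker by a factor $\varepsilon_n$ than the customary one recalled in Section 1. If $q=2$ and the steps are nonincreasing, $\alpha_n=o(\lambda_n^2)$ also suffices, however irregular the weights are.
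3. Under (C4) and (C5)(a), the scheme converges in every smooth $q$-uniformly convex space, including $L^p$ with $p>2$.

*Remark 3.8.* Condition (C6) holds, without any centering, if $\{\lambda_n\nu_n\}$ is almost surely negligible. This covers both $\sum\lambda_n\nu_n<\infty$ and $\lambda_n\nu_n=o(\alpha_n)$. By martingale convergence and Lemma 2.4(c), it also holds if $q=2$, $\mathbb E[\zeta_n\mid\mathcal F_n]=0$ and $\sum\lambda_n^2\mathbb E\nu_n^2<\infty$.

The next example shows that $\varepsilon_n\to0$ alone is not enough, and that $o(\lambda_n^2)$ in Remark 3.7 cannot be replaced by $O(\lambda_n^2)$. Related counterexamples with irregular weights appear in [7, 23].

**Example 3.9.** Let $E=C=\mathbb C$ be the Euclidean plane, $Ax=ix$ and $x_0=1$, with no errors. The only solution is $0$. Take any $\lambda_n\in(0,1/2]$ with $\lambda_n\to0$ and $\sum\lambda_n^2=\infty$. The iteration is
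$$x_{n+1}=\alpha_n+(1-\alpha_n)m_nx_n,\qquad m_n=1-\lambda_n^2-i\lambda_n,$$
and $1-\lambda_n^2\le|m_n|\le1$.

For a cube root of unity $\omega_0$, define $\omega_{n+1}=\omega_n\overline{m_n}/|m_n|$. Put $\alpha_n=\lambda_n^2$ if $\operatorname{Re}\omega_{n+1}\ge1/2$, and $\alpha_n=0$ otherwise. For each $n$, at least one of the three roots gives $\alpha_n=\lambda_n^2$. Hence some root gives
$$\limsup_N\ \sum_{n<N}\alpha_n\Big/\sum_{n<N}\lambda_n^2\ \ge\ \frac13 .$$
For this root, $\sum\alpha_n=\infty$ and $\varepsilon_n\to0$. The numbers $t_n=\operatorname{Re}(\omega_nx_n)$ satisfy $t_{n+1}-t_n\ge\alpha_n/2-2\lambda_n^2|x_n|$. If $x_n\to0$, summation would give $\sum_{n<N}\alpha_n=o(\sum_{n<N}\lambda_n^2)$, a contradiction.

## 4. Necessary and sufficient conditions

We call the errors **centered** if $\mathbb E[\zeta_n\mid\mathcal F_n]=0$ for all $n$. The first error $e_n$ is allowed to be biased. Given numbers $\sigma_n\ge0$, we say that the errors have **level** $\{\sigma_n\}$ if, almost surely,
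$$\|e_n\|\le\sigma_n(1+\|x_n\|),\qquad\|e_n'\|\le\sigma_n(1+\|y_n\|).$$
Let $\theta_0,\theta_1,\dots$ be independent signs with $\mathbb P(\theta_n=\pm1)=1/2$.

**Theorem 4.1.** *Let $E$ be smooth and 2-uniformly convex, and let $\sup\lambda_n<c_1/L$. Suppose that $\inf\lambda_n>0$ or that $\{\alpha_n/\lambda_n\}$ has bounded variation. Then the following are equivalent.*

- (i) *For all $C$ and $A$ satisfying (C1)–(C3), all $x_0\in E$ and all centered errors of level $\{\sigma_n\}$, Algorithm 3.1 converges in norm to $\Pi_{VI(C,A)}x_0$ almost surely.*
- (ii) *$\alpha_n/\lambda_n\to0$, and the real sequence*
$$t_0=0,\qquad t_{n+1}=(1-\alpha_n)(t_n+\lambda_n\sigma_n\theta_n)\tag{4.1}$$
*tends to zero almost surely.*

For $p>2$, the geometry of $L^p$ imposes one more condition.

**Theorem 4.2.** *Let $E=L^p[0,1]$ or $\ell^p$, where $2<p<\infty$, and let $L>0$. Suppose that $\{\alpha_n/\lambda_n\}$ has bounded variation and $\inf\sigma_n>0$. Then (i) holds if and only if (ii) holds and $\{(\lambda_n\sigma_n)^{p/(p-1)}\}$ is negligible.*

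The proofs rest on two lemmas. The first combines the block method for the strong law [21] with Hoeffding's convexity argument [10].

**Lemma 4.3.** *Let $a_n\ge0$ be numbers such that $\{a_n\theta_n\}$ is almost surely negligible. Then $\{a_n^2\}$ is negligible, and every real martingale difference sequence $\{m_n\}$ with $|m_n|\le a_n$ is almost surely negligible.*

*Proof.* We may take the signs independent of the martingale. Put
$$S_k=2^{-k}\sum_{n\in I_k}\beta_na_n\theta_n,\qquad Y_k=2^{-k}\sum_{n\in I_k}\beta_nm_n,\qquad V_k=\mathbb ES_k^2 .$$
Let $S_k^*$ and $Y_k^*$ be the largest absolute values of the corresponding partial sums.

The $S_k$ are independent, and $S_k\to0$ almost surely by Lemma 2.4(d). The second Borel–Cantelli lemma gives
$$\sum_k\mathbb P(|S_k|>\eta)<\infty,\qquad\forall\eta>0.\tag{4.2}$$
Since $\mathbb ES_k^4\le3V_k^2$, the Paley–Zygmund inequality gives $\mathbb P(S_k^2\ge V_k/2)\ge1/12$. Hence $V_k\to0$, and $\{a_n^2\}$ is negligible.

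If $f$ is convex and $X$ is centered with $|X|\le a$, then $\mathbb Ef(X)\le(f(a)+f(-a))/2$. Apply this conditionally to replace the increments of $Y_k$ by those of $S_k$, starting from the last one. We obtain $\mathbb Ef(Y_k)\le\mathbb Ef(S_k)$ for every convex $f$. By Doob's inequality,
$$\eta\,\mathbb P(Y_k^*\ge2\eta)\le\mathbb E(|Y_k|-\eta)_+\le\mathbb E(|S_k|-\eta)_+ .$$

Stop the partial sums of $S_k$ when their modulus first exceeds $\eta$. The overshoot is at most $\sqrt{V_k}$, and so is the conditional mean modulus of the remaining sum. With Lévy's inequality, this gives
$$\mathbb E(|S_k|-\eta)_+\le2\sqrt{V_k}\,\mathbb P(S_k^*>\eta)\le4\sqrt{V_k}\,\mathbb P(|S_k|>\eta).$$
By (4.2) and the Borel–Cantelli lemma, $Y_k^*\to0$ almost surely. Lemma 2.4(d) completes the proof. □

**Lemma 4.4.** *Let $C=E$.*

- (a) *If $\liminf\varepsilon_n>0$, there are $x_0$ and an operator $A$ satisfying (C2) and (C3) for which the error-free iterates do not converge to $\Pi_{VI(C,A)}x_0$.*
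- (b) *If $A=0$, $x_0=0$ and $e_n=0$, then $\Pi_{VI(C,A)}x_0=0$ and $Jx_N=-M_N(\lambda_ne_n')$.*

*Proof.* Since $C=E$, we have $T_n=E$, and (b) follows at once.

For (a), take $\|x_0\|=1$, $f=Jx_0$ and $Ax=L\langle x,f\rangle f$. The solution set is $\ker f$, and Lemma 2.1 gives $\Pi_{\ker f}x_0=0$. The iterates are $x_n=s_nx_0$, where $s_0=1$ and
$$s_{n+1}=\alpha_n+(1-\alpha_n)(1-\lambda_nL+\lambda_n^2L^2)s_n>0 .$$
Hence $s_{n+1}-s_n\ge\lambda_n[\varepsilon_n(1-s_n)-Ls_n]$. If $s_n\to0$, this positive sequence would be eventually increasing, which is impossible. □

*Proof of Theorem 4.1.* Assume (ii). Condition (C4) holds by hypothesis, and (C5) holds by Remark 3.7. Lemma 4.3, with $a_n=\lambda_n\sigma_n$ and $m_n=\lambda_n\langle u_n,\zeta_n\rangle$, gives both parts of (C6). Theorem 3.6 now gives (i).

Conversely, assume (i). Under either hypothesis on the parameters, $\{\varepsilon_n\}$ converges. By Lemma 4.4(a), its limit is zero. In Lemma 4.4(b), take $e_n'=\sigma_n\theta_nf$ with $\|f\|=1$ and $\mathcal F_n=\sigma(\theta_0,\dots,\theta_{n-1})$. These errors are centered and have level $\{\sigma_n\}$. Since $\|x_N\|=|t_N|$, (ii) follows. □

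*Proof of Theorem 4.2.* Put $p'=p/(p-1)$, and suppose that the stated conditions hold. Since $\inf\sigma_n>0$, the sequence $\{\lambda_n^{p'}\}$ is negligible. As $p/(p-2)>p'$, condition (C4) follows. Condition (C5)(a) holds by bounded variation. The first part of (C6) follows from the assumption on $\{(\lambda_n\sigma_n)^{p'}\}$, and the second from Lemma 4.3. So Theorem 3.6 gives (i).

Conversely, (i) implies (ii) as before. Now take $e_n'=\sigma_n\theta_nf_n$ in Lemma 4.4(b), where the $f_n\in E^*$ are disjointly supported unit vectors. Then
$$\|x_N\|^{p'}=\beta_N^{-p'}\sum_{n<N}(\beta_n\lambda_n\sigma_n)^{p'} .$$
Taking $N=1+\max I_k$, we see that $\sum_{n\in I_k}(\lambda_n\sigma_n)^{p'}\to0$. Apply Lemma 2.4(d). □

*Remark 4.5.* The sequence (4.1) tends to zero almost surely whenever
$$\lambda_n^2\sigma_n^2\log\Big(2+\sum_{j\le n}\alpha_j\Big)=o(\alpha_n).$$
Indeed, in the notation of Lemma 4.3 with $a_n=\lambda_n\sigma_n$, this gives $V_k=o(1/\log k)$. The inequalities of Lévy and Hoeffding give $\mathbb P(S_k^*>\eta)\le4\exp(-\eta^2/(2V_k))$, which is then summable.

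For a borderline example, let $q=2$, $\sigma_n=1$, $\alpha_n=1/(n+2)$ and
$$\lambda_n=\lambda\,(n+16)^{-1/2}\big(\log\log(n+16)\big)^{-\gamma},\qquad0<\lambda<c_1/L,\quad\gamma\ge0 .$$
Here $\beta_n=n+1$, and $\varepsilon_n$ eventually decreases to zero. By Kolmogorov's law of the iterated logarithm, $\limsup|t_N|(\log\log N)^{\gamma-1/2}$ is almost surely finite and positive. Thus (i) holds exactly when $\gamma>1/2$, although $\sum\lambda_n^2=\infty$ for every $\gamma$.

We finish with two results on unbounded errors. The first needs no moments.

**Corollary 4.6.** *Assume (C1)–(C5) with $q=2$. Let $e_0,e_0',e_1,e_1',\dots$ be independent and symmetric, with $e_n$ and $e_n'$ equally distributed. Take the signs $\theta_n$ independent of the errors. If $\{\lambda_n\|e_n'\|\theta_n\}$ is almost surely negligible, then $x_n\to\Pi_{VI(C,A)}x_0$ almost surely. If $\dim E<\infty$, this condition is also necessary for almost sure convergence to the solution $0$ when $A=0$, $C=E$ and $x_0=0$.*

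*Proof.* Use the natural filtration, and condition on the norms of all the errors. The errors remain independent and symmetric, so they are centered. For almost every value of the norms, Lemma 4.3 applies with $a_n=\lambda_n\|e_n'\|$. By equality of laws, it also applies with $a_n=\lambda_n\|e_n\|$. So (C6) holds for the conditional law, and Theorem 3.6 gives the first assertion.

For the second, the formula $Jx_N=-M_N(\lambda_ne_n')$ still holds, since $T_n=E$ and $A=0$. Let $u_1,\dots,u_d$ be a basis of $E$. Each sequence $\{\lambda_n\langle u_i,e_n'\rangle\}$ is almost surely negligible, and it has the law of $\{\lambda_n|\langle u_i,e_n'\rangle|\theta_n\}$. Hence $\{\lambda_n\sum_i|\langle u_i,e_n'\rangle|\theta_n\}$ is almost surely negligible. The norm $\|e_n'\|$ is at most a constant times $\sum_i|\langle u_i,e_n'\rangle|$. Apply Lemma 4.3 conditionally on the errors. □

**Corollary 4.7.** *Let $E$ be smooth and 2-uniformly convex, with $q=2$, or let $E=L^p[0,1]$ or $\ell^p$, with $q=p\in(2,\infty)$. Let*
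$$\alpha_n=(n+2)^{-a},\qquad\lambda_n=\lambda(n+2)^{-b},\qquad0<a\le1,\quad b>0,\quad\lambda>0,$$
*with $\lambda<c_1/L$ if $q=2$. Fix $r>1$ and $\sigma>0$. Consider centered errors with*
$$\mathbb E\big[\|\xi_n\|^r\mid\mathcal F_{n-1}\big]\le\sigma^r,\qquad\mathbb E\big[\|\zeta_n\|^r\mid\mathcal F_n\big]\le\sigma^r,$$
*where $\mathcal F_{-1}$ is trivial. Algorithm 3.1 converges in norm to $\Pi_{VI(C,A)}x_0$ almost surely, for all problems satisfying (C1)–(C3), all $x_0$ and all such errors, if and only if*
$$b<a<q'b\qquad\text{and}\qquad rb>1 .$$

*Proof. Necessity.* Lemma 4.4(a) gives $a>b$. Centered errors of constant level $\sigma$ belong to the class. So Theorem 4.1 with Lemma 4.3, or Theorem 4.2, shows that $\{\lambda_n^{q'}\}$ is negligible. Since $M_N(\alpha_n)\to1$, this forces $q'b>a$.

Suppose that $rb\le1$, and fix $f\in E^*$ with $\|f\|=1$. In Lemma 4.4(b), take independent errors $e_n'$ that equal each of $\pm\sigma(n+2)^bf$ with probability $(n+2)^{-rb}/2$, and equal zero otherwise. Almost surely, $\lambda_n\|e_n'\|=\lambda\sigma$ infinitely often. By Lemma 2.4(c), $x_n\not\to0$.

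*Sufficiency.* Conditions (C4) and (C5)(a) hold, because $\lambda_n^{q'}=o(\alpha_n)$ and $\varepsilon_n\downarrow0$. It remains to check (C6). Choose $\gamma\in(1/r,b)$, and put
$$s=\min\{r,q'\},\qquad\delta=\min\{b-\gamma,\ sb-a\}>0.$$

We use Freedman's inequality [8]. If martingale differences are bounded by $B$ and their conditional variances sum to at most $V$, then their partial sums reach modulus $\eta$ with probability at most $2\exp(-\eta^2/(2V+2B\eta))$.

Suppose that $\{m_n\}$ is a martingale difference sequence with
$$|m_n|=O(n^{-\delta}),\qquad\mathbb E[m_n^2\mid\mathcal F_n]=O(\alpha_nn^{-\delta}),\tag{4.3}$$
where the constants are deterministic. Since $\beta_{n+1}/\beta_n$ is bounded, $\min I_k\ge ck$ for some $c>0$. For the differences $2^{-k}\beta_nm_n$, $n\in I_k$, both $B$ and $V$ are therefore $O(k^{-\delta})$. By the Borel–Cantelli lemma and Lemma 2.4(d), $\{m_n\}$ is almost surely negligible.

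Let $\bar\zeta_n=\zeta_n\mathbf 1\{\|\zeta_n\|\le(n+2)^\gamma\}$. As $\gamma r>1$, almost surely $\bar\zeta_n=\zeta_n$ for all large $n$. The variables $W_n=\lambda_n\|\bar\zeta_n\|$ are $O(n^{-\delta})$, and for each fixed $\ell\ge s$,
$$\mathbb E[W_n^\ell\mid\mathcal F_n]=O(\lambda_n^s)=O(\alpha_nn^{-\delta}).$$
Thus $W_n^{q'}$ is the sum of an $o(\alpha_n)$ term and a martingale difference satisfying (4.3). Hence $\{(\lambda_n\|\zeta_n\|)^{q'}\}$ is almost surely negligible. The same argument, with the filtration shifted by one, applies to $\xi_n$. This proves the first part of (C6).

Finally, let $u_n$ be $\mathcal F_n$-measurable with $\|u_n\|\le1$. Since $\zeta_n$ is centered,
$$\big|\mathbb E[\lambda_n\langle u_n,\bar\zeta_n\rangle\mid\mathcal F_n]\big|\le\lambda_n\sigma^r(n+2)^{-\gamma(r-1)} .$$
This bound is summable, because $b+\gamma(r-1)>\gamma r>1$. After subtraction of its conditional mean, $\lambda_n\langle u_n,\bar\zeta_n\rangle$ satisfies (4.3). This proves the second part of (C6), and Theorem 3.6 applies. □

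*Remark 4.8.* For $q=2$ and errors with enough moments, Corollary 4.7 admits step exponents $b\le1/2$, which square summability excludes. It also admits the classical weights $\alpha_n=1/(n+2)$. For these weights and $b<1$, the condition $|\varepsilon_{n+1}-\varepsilon_n|=o(\alpha_n\varepsilon_n)$ fails.

## 5. Conclusions

Under (C4)–(C6), the scheme of [20] converges strongly with inexact evaluations and vanishing steps in every smooth $q$-uniformly convex space. For $q=2$, when the steps are bounded below or $\alpha_n/\lambda_n$ tends to zero with bounded variation, it tolerates exactly those levels of centered noise that the scalar recursion (4.1) tolerates.

The necessity statements concern this scheme, and they are not lower bounds for other algorithms. We have not characterized the admissible parameters when the steps vanish and $\alpha_n/\lambda_n$ is irregular. Nor do we know whether (C4) is necessary for exact evaluations when $q>2$.
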